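# Nonlocal Priors and the Information Limit of Variable Selection for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the nonzero coefficients of a Gaussian linear model must be for the true model to be identified, given a fixed design matrix with any number $p$ of covariates and a bound $q$ on the model size. An explicit threshold, defined by a sum of exponentiated distances between models, is necessary for every procedure up to a factor $\sqrt2$. When the error variance is known, we show that a multiple of this threshold is sufficient. Above that level, for any bound on the coefficients, there is a design-dependent nonlocal prior whose posterior concentrates uniformly on the true model. The multiple is a constant if the Gram matrices of the individual models have bounded condition numbers, however strongly different models are correlated. For every design it is $O(\log\log\log q)$, uniformly in $n$ and $p$. If only an upper bound on the variance is known, the same statements hold with $\log\log q$ in place of $\log\log\log q$. By contrast, Zellner's $g$-prior with size-based model probabilities can require coefficients larger by a factor of order $q^{1/4}$. The method also characterizes, up to absolute constants, when a Gaussian mean can be assigned to one of finitely many affine subspaces. The prior is defined by a variational problem, and no efficient algorithm for it is claimed.

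## 1 Introduction

A nonlocal prior discourages a coefficient that is included in a model from being close to zero. Johnson and Rossell (2010, 2012) introduced such priors and proved, for $p\le n$, that the posterior probability of the true model tends to one. Shin, Bhattacharya and Johnson (2018) extended this strong consistency to $\log p=O(n^\alpha)$, $\alpha<1$, for the product exponential moment (peMoM) and product inverse moment (piMoM) priors. They impose two conditions on the design. Their Assumption 5 says that the true model is well conditioned. Their Assumption 4 is a lower bound on sparse eigenvalues, which keeps different models apart. Other sufficient conditions, for nonlocal and local priors, appear in Narisetty and He (2014), Yang, Wainwright and Jordan (2016), Rossell (2018) and Cao, Khare and Ghosh (2020).

Shin et al. attribute the performance of nonlocal priors to the fact that they judge a model by its coefficients, and not only by its size. This raises the question of how far the idea can be taken. For the design actually in hand, what condition is both necessary and sufficient for consistent selection? Does some nonlocal prior succeed whenever selection is possible?

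To our knowledge, existing results do not answer these questions. Wainwright (2009) gave upper and lower bounds for Gaussian random designs. Gao and Aragam (2025) matched such bounds in the worst case over a class of covariance matrices. Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) gave design-specific conditions for the success and failure of one procedure, best subset selection. Gao, Tai and Aragam (2023) showed that this procedure can be improved by enforcing a lower bound on the coefficients, which is a nonlocal constraint.

The closest results come from hypothesis testing. Krishnamurthy (2015) showed that a sum of exponentiated distances governs the identification of a Gaussian mean among finitely many *points*. A regression model, however, is a continuum of dimension up to $q$. Goldenshluger, Juditsky and Nemirovski (2015) constructed dimension-free tests for pairs of convex hypotheses. Combining such tests can cost a factor in the variance that is logarithmic in the number of hypotheses, here of order $q\log(ep/q)$.

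We show that the natural composite version of Krishnamurthy's sum governs variable selection. If each candidate model is well conditioned, the sum determines the smallest detectable signal up to a constant, with no assumption on how different models are related. With no assumption on the design at all, and known variance, it does so up to a factor $O(\log\log\log q)$. In both cases the upper bound is attained, on bounded coefficient sets, by the posterior of a nonlocal prior.

## 2 Nonlocal priors for regression coefficients

Let
$$y=X\beta+\sigma\epsilon,\qquad \epsilon\sim N_n(0,I),$$
where $X$ is a fixed $n\times p$ matrix. A model is a set $\mathbf k\subset\{1,\dots,p\}$ with $|\mathbf k|\le q$, where $1\le q\le p$. The corresponding columns form $X_{\mathbf k}$. The true model $\mathbf t$ is the support of $\beta$. We write $|\cdot|$ for the Euclidean norm of a vector and $d(x,A)$ for the distance from a point to a set. The letter $C$ denotes absolute constants, which we do not optimize.

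For $a>0$ define
$$\Theta_{\mathbf k}(a)=\{\beta:\ \operatorname{supp}\beta=\mathbf k,\ |\beta_j|\ge a\text{ for }j\in\mathbf k\},\qquad \Theta(a)=\bigcup_{|\mathbf k|\le q}\Theta_{\mathbf k}(a).$$
The nonlocal priors in this article are probability measures on $\Theta(a)$. They specify model probabilities and coefficient distributions together, and they exclude a whole neighborhood of zero for each included coefficient. They need not have densities or be of product form.

The following sum measures how crowded the models are:
$$\Psi(a)=\sup_{\beta\in\Theta(a)}\ \sum_{\mathbf k\ne\mathbf t}\exp\big\{-d\big(X\beta,\,X\Theta_{\mathbf k}(a)\big)^2\big\}.\tag{1}$$
Since $\Theta(a)=a\Theta(1)$, the function $\Psi$ is nonincreasing. For $0<\delta\le1/4$ put
$$\Delta(\delta)=\inf\{a:\Psi(a)\le\delta\}.$$

A *selector* is any possibly randomized rule $\widehat{\mathbf k}(y)$. For known $\sigma$, the information limit of the design is
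$$a^*(\delta)=\inf\Big\{a:\ \text{some selector has }\sup_{\beta\in\Theta(a\sigma)}P_\beta(\widehat{\mathbf k}\ne\mathbf t)\le\delta\Big\}.$$
It does not depend on $\sigma$. Both infima may be infinite.

Sparse eigenvalue conditions are one way to bound $\Delta$. Suppose that $|Xh|^2\ge n\nu|h|^2$ whenever $h$ has at most $2q$ nonzero entries. Then $\Psi(a)\le(1+e^{-n\nu a^2})^p-1$, and so $\Delta(\delta)^2\le\log(2p/\delta)/(n\nu)$. This is the familiar condition on the smallest coefficient. It treats every pair of models as though it were the worst pair, whereas (1) gives weight only to models that come close to one and the same mean vector.

## 3 Model selection consistency

Let $\kappa\in[1,\infty]$ be the largest condition number of $X_{\mathbf k}^TX_{\mathbf k}$ over $1\le|\mathbf k|\le q$, and set
$$L=1+\log\min\{\kappa,\ 1+\log q\},\qquad \Lambda=1+\log L .$$
Both are bounded if either $\kappa$ or $q$ is bounded. For every design, $L=O(\log\log q)$ and $\Lambda=O(\log\log\log q)$ as $q\to\infty$. Bounded $\kappa$ is the analogue, for all candidate models, of Assumption 5 of Shin et al. It allows the sparse eigenvalue $\nu$ above to be arbitrarily small.

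The results below are nonasymptotic unless stated otherwise. Their proofs are in the Supplemental Materials.

**Theorem 1.** *Suppose $\sigma$ is known. There is an absolute constant $C$ such that, for every $X$, every $q$ and every $0<\delta\le1/4$,*
$$\Delta(\delta)/\sqrt2\ \le\ a^*(\delta)\ \le\ C\Lambda\,\Delta(\delta).$$
*Moreover, let $a\ge C\Lambda\Delta(\delta)$ and $0<b<\infty$. There is a nonlocal prior on $\Xi=\{\beta\in\Theta(a\sigma):\max_j|\beta_j|\le b\}$ whose posterior satisfies*
$$\sup_{\beta\in\Xi}E_\beta\{-\log\pi(\mathbf t\mid y)\}\le\delta .\tag{2}$$

In particular $E_\beta\,\pi(\mathbf t\mid y)\ge1-\delta$ throughout $\Xi$. The bound $b$ plays no part in the threshold. The prior is any maximizer, among priors on $\Xi$, of the conditional entropy of the sign vector of $\beta$ given $y$.

**Corollary 2.** *Suppose $\sigma$ is known, and consider any sequence of designs and size bounds. Assume that some sequence of selectors has error probability tending to zero uniformly over $\Theta(a_n\sigma)$. Then, for any finite bounds $b_n$, there are nonlocal priors under which $\pi(\mathbf t\mid y)\to1$ in probability, uniformly over $\beta\in\Theta(C\Lambda_na_n\sigma)$ with $\max_j|\beta_j|\le b_n$.*

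The next result requires only an upper bound on the variance.

**Theorem 3.** *Suppose it is known only that $0<\sigma\le\sigma_0$. There is an absolute constant $C$ such that the following holds for every $X$, $q$, $0<\delta\le1/4$ and $a\ge CL\Delta(\delta)$. Some selector has error probability at most $\delta$ for all $(\beta,\sigma)\in\Theta(a\sigma_0)\times(0,\sigma_0]$. On each nonempty compact subset of this parameter space there is a prior on $(\beta,\sigma)$ for which (2) holds uniformly over that subset.*

The lower bound of Theorem 1 applies at $\sigma=\sigma_0$. Thus, for bounded $\kappa$, knowing only an upper bound on the variance costs at most a constant factor.

Although (1) resembles a union bound, the proofs do not compare models in pairs. Given any prior, we construct a random point $W$ from $y$ by fitting an overdispersed normal mixture to the marginal law of $y$. The optimality condition for this fit and Stein's identity show that the mean squared distance from $W$ to the column space of the true model is at most a constant times $\sigma^2H$. Here $H$ is the conditional entropy, given $W$, of the true model and its signs. The dimension does not enter this bound.

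On the other hand, (1) says that few models can be near any one point, so $H$ is bounded by a multiple of a mean squared distance. For small $\sigma$, the two inequalities force $H$ to be small. The factors $L$ and $\Lambda$ arise because the point must also nearly satisfy the nonlocal constraint.

## 4 Comparison with Zellner's $g$-prior

Under the $g$-prior (Zellner, 1986), models of equal size are ranked by their residual sums of squares, provided that prior model probabilities depend only on size. The same is true of best subset selection with any size penalty. Such procedures can miss the information limit by a power of $q$, even when $\kappa$ is bounded.

**Proposition 4.** *Let $\sigma=1$. For each $q\ge2$ there is a design with $n=p=2q$, columns of unit length, $\kappa\le3$ and $\Delta(1/10)\le(8q)^{1/2}$, together with a vector $\beta\in\Theta(q^{3/4}/2)$, with the following property. With probability tending to $\Phi(-1/4)>0.4$ as $q\to\infty$, a false model of size $|\mathbf t|$ has a smaller residual sum of squares than $\mathbf t$. On this event $\pi(\mathbf t\mid y)\le1/2$ under the $g$-prior, for every $g>0$ and every size-based model prior.*

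For these designs, Theorem 1 gives $E_\beta\,\pi(\mathbf t\mid y)\ge0.9$ as soon as the nonzero coefficients exceed $Cq^{1/2}$. The difficulty for the $g$-prior is that the difference of two residual sums of squares contains noise of order $q^{1/2}$ from directions that carry no information about which model is true.

## 5 Connections with testing many affine hypotheses

Without the inequality constraints on the coefficients, the argument loses only an absolute constant. Let $V_1,\dots,V_J$ be affine subspaces of $\mathbb R^n$. We observe $y\sim N_n(\mu,\sigma^2I)$ with $\mu\in V_i$ and wish to identify $i$. Define
$$\Psi_V(r)=\max_i\ \sup_{\mu\in V_i}\ \sum_{j\ne i}\exp\{-d(\mu,V_j)^2/r^2\}.$$

**Theorem 5.** *Let $0<\delta\le1/4$.*

(a) *If $\Psi_V(12\sigma_0)\le\delta$, then some randomized test has error probability at most $2\delta$ for all $i$, all $\mu\in V_i$ and all $0<\sigma\le\sigma_0$.*

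(b) *If some test has error probability at most $\delta$ for all $i$ and all $\mu\in V_i$ when $\sigma=\sigma_0$, then $\Psi_V(\sigma_0)\le2\delta$.*

This extends the characterization of Krishnamurthy (2015) from points to affine subspaces, with constants that depend on neither their number nor their dimensions.

## 6 Conclusion

For a fixed design and Gaussian errors, the sum (1) determines the signal strength needed for exact variable selection, and a nonlocal prior attains it. With known variance, this holds up to a constant when individual models are well conditioned, and up to $O(\log\log\log q)$ in general.

Three limitations remain. We do not know whether the factor $\Lambda$ can be removed for all designs. The prior depends on $X$, and we do not claim that the peMoM or piMoM priors attain the same bound. Finally, we give no efficient way to compute either the prior or $\Delta$. The threshold does provide a design-specific benchmark against which practical priors can be assessed.

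## References

Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cao, X., Khare, K. and Ghosh, M. (2020). High-dimensional posterior consistency for hierarchical non-local priors in regression. *Bayesian Analysis* **15**, 241–262.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics* **9**, 1645–1712.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* **32**, 1367–1433.

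Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society: Series B* **72**, 143–170.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association* **107**, 649–660.

Krishnamurthy, A. (2015). Minimax structured normal means inference. arXiv:1506.07902.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* **11**, 86–94.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* **42**, 789–817.

Rossell, D. (2018). Concentration of posterior probabilities and normalized $L_0$ criteria. arXiv:1806.04071.

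Roy, S., Tewari, A. and Zhu, Z. (2023). Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.

Shin, M., Bhattacharya, A. and Johnson, V. E. (2018). Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. *Statistica Sinica* **28**, 1053–1078. arXiv:1507.07106.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* **55**, 5728–5741.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* **44**, 2497–2532.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243. North-Holland.

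---

# Supplemental Materials

## S1 Preliminary Results

For a random vector $f$, write $\|f\|=(E|f|^2)^{1/2}$. Conditional entropy is denoted by $H(\cdot\mid\cdot)$ and uses natural logarithms.

We use two elementary facts. First, let finitely many closed sets $A_j$ satisfy $\sum_{j\ne i}e^{-c\,d(\mu,A_j)^2}\le\delta$ for all $i$ and all $\mu\in A_i$. Then
$$\sum_je^{-4c\,d(x,A_j)^2}\le1+\delta\quad\text{for all }x.\tag{S1}$$
Indeed, if $\mu$ is a point of $\bigcup_jA_j$ nearest to $x$, then $d(\mu,A_j)\le2d(x,A_j)$ for every $j$.

Second, suppose that $S$ takes finitely many values and that $\sum_se^{-f_s(x)}\le1+\gamma$ for all $x$. Nonnegativity of relative entropy gives, for any function $\widehat W$ of $W$,
$$H(S\mid W)\le Ef_S(\widehat W)+\gamma.\tag{S2}$$

The first lemma combines the classical optimality condition for mixture likelihoods and rate-distortion problems (Berger, 1971; Lindsay, 1983) with the identity of Stein (1981).

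**Lemma 1.** *Let $\vartheta$ take finitely many values, let $S$ be a function of $\vartheta$, and let $Y\mid\vartheta\sim N(\mu_\vartheta,\Sigma_\vartheta)$ with $\Sigma_\vartheta$ positive definite. For any positive definite matrix $A$ there is a Markov kernel with the following properties. If $W$ and $W'$ are drawn independently from the kernel given $Y$, then they are square integrable and:*

(a) *the vector $e=E(Y-W\mid W,S)$ satisfies $E(e^TAe)\le2H(S\mid W)$;*

(b) $E(Y-\mu_\vartheta\mid W,\vartheta)=\Sigma_\vartheta A\,E(W-W'\mid W,\vartheta)$.

*Proof.* Let $h(y,w)=\exp\{-(y-w)^TA(y-w)/2\}$ and $Z_G(y)=\int h(y,w)\,G(dw)$. We maximize $E\log Z_G(Y)$ over the vaguely compact set of sub-probability measures $G$. For each $y$, the map $G\mapsto Z_G(y)$ is continuous and at most one, so the objective is upper semicontinuous by Fatou's lemma. It is finite at a point mass. Hence a maximizer $G$ exists, and it has total mass one. Write $Z=Z_G$.

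Compare $G$ with $(1-\varepsilon)G+\varepsilon\delta_w$ and let $\varepsilon\downarrow0$. Fatou's lemma gives
$$\psi(w):=E\{h(Y,w)/Z(Y)\}\le1\quad\text{for every }w.$$
Since $\int\psi\,dG=1$, we have $\psi=1$ almost everywhere with respect to $G$.

Take the kernel $\phi_w(y)\,G(dw)$, where $\phi_w(y)=h(y,w)/Z(y)$. Then $W$ has law $G$. For almost every $w$ and all $\theta$,
$$E\{e^{\theta^T(Y-W)}\mid W=w\}=\psi(w+A^{-1}\theta)\,e^{\theta^TA^{-1}\theta/2}\le e^{\theta^TA^{-1}\theta/2}.$$
In particular $W$ is square integrable. Restricting the expectation to $\{S=s\}$ and applying Jensen's inequality gives
$$P(S=s\mid W=w)\exp\{\theta^Te(w,s)\}\le\exp(\theta^TA^{-1}\theta/2).$$
Choose $\theta=Ae(w,s)$, take logarithms and average. This proves (a).

For (b), note that $\nabla\phi_w(y)=A\{w-\bar w(y)\}\phi_w(y)$, where $\bar w(y)=E(W\mid Y=y)$. The function $\log Z(y)+y^TAy/2$ is convex, bounded above by a quadratic, and has gradient $A\bar w(y)$. Hence $\bar w$ grows at most linearly and $\phi_w$ at most exponentially. Gaussian integration by parts therefore yields
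$$E\{(Y-\mu_\vartheta)\phi_w(Y)\mid\vartheta\}=\Sigma_\vartheta A\,E[\{w-\bar w(Y)\}\phi_w(Y)\mid\vartheta].$$
Divide by $E\{\phi_w(Y)\mid\vartheta\}$ and use $E(W'\mid Y,W,\vartheta)=\bar w(Y)$. ∎

**Lemma 2.** *Let $\vartheta=(S,\mu,\sigma)$ take finitely many values, with $0<\sigma\le\omega$ and with $\mu$ in an affine subspace $V_S$ determined by $S$. Let $y\mid\vartheta\sim N(\mu,\sigma^2I)$, and apply Lemma 1 with $Y=y$ and $A=I/(2\omega^2)$. Then, with $H=H(S\mid W)$,*
$$\|e\|\le2\omega H^{1/2},\qquad \|d(W,V_S)\|\le4\omega H^{1/2}.$$

*Proof.* The first bound is Lemma 1(a). Let $r$ and $r'$ be the residuals of $W$ and $W'$ after orthogonal projection onto $V_S$, and let $\alpha=\sigma^2/(2\omega^2)\le1/2$. Then $r^T(W-\mu)=|r|^2$ and $r^T(W-W')=|r|^2-r^Tr'$.

Given $(y,\vartheta)$, the vectors $r$ and $r'$ are independent and identically distributed, so $E(\alpha\,r^Tr')\ge0$. By Lemma 1(b),
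$$\|r\|^2=E\,r^T(W-y)+E\,r^T(y-\mu)=-E\,r^Te+E\{\alpha(|r|^2-r^Tr')\}\le\|r\|\,\|e\|+\tfrac12\|r\|^2 .$$
Thus $\|r\|\le2\|e\|$. ∎

The next lemma is a standard minimax argument for logarithmic loss; compare Grünwald and Dawid (2004).

**Lemma 3.** *Let $y\sim N(\mu_\vartheta,\sigma_\vartheta^2I)$, where $\vartheta$ ranges over a metric space. Assume that $\mu_\vartheta$, $\sigma_\vartheta>0$ and a finite-valued label $S=s(\vartheta)$ are continuous in $\vartheta$. Suppose that $H(S\mid y)\le\delta$ under every finitely supported prior. Then each nonempty compact set $\Xi$ carries a prior with*
$$\sup_{\vartheta\in\Xi}E_\vartheta\{-\log\pi(s(\vartheta)\mid y)\}\le\delta.$$
*In addition, some randomized rule identifies the label with error probability at most $\delta$ on the whole space.*

*Proof.* For a prior $\pi$ on $\Xi$, let $p_s(y)$ be the joint density of $(S,y)$ and let $p=\sum_sp_s$. The conditional entropy is $H_\pi=\int\sum_sp_s\log(p/p_s)\,dy$. Its integrand is at most $p$ times the logarithm of the number of labels, and the normal densities indexed by $\Xi$ have an integrable envelope. So $H_\pi$ is weakly continuous. It has a maximizer $\pi$, and $H_\pi\le\delta$ because finitely supported priors are dense.

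Fix $\vartheta\in\Xi$. Put $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\delta_\vartheta$ and $\ell_\varepsilon=-\log\pi_\varepsilon(S\mid y)$. A posterior minimizes expected logarithmic loss under its own prior, so
$$H_\pi\ge H_{\pi_\varepsilon}=(1-\varepsilon)E_\pi\ell_\varepsilon+\varepsilon E_\vartheta\ell_\varepsilon\ge(1-\varepsilon)H_\pi+\varepsilon E_\vartheta\ell_\varepsilon .$$
Hence $E_\vartheta\ell_\varepsilon\le\delta$, and Fatou's lemma gives the first claim as $\varepsilon\downarrow0$.

Drawing the label from this posterior has error probability at most $\delta$ on $\Xi$, since $1-x\le-\log x$. Randomized rules form a weak-$*$ compact subset of a finite product of copies of $L^\infty(\mathbb R^n)$, and the error probability at each $\vartheta$ is weak-$*$ continuous. Applying the first claim to finite sets $\Xi$ and using the finite intersection property proves the second. ∎

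For the remaining two lemmas we assume
$$\Psi(1)\le\delta\le1/4.\tag{S3}$$
Write $d_{\mathbf k}(x)=d(x,X\Theta_{\mathbf k}(1))$. By (S1),
$$\sum_{\mathbf k}e^{-4d_{\mathbf k}(x)^2}\le1+\delta\quad\text{for all }x.\tag{S4}$$

A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. We need three standard Gaussian inequalities (Boucheron, Lugosi and Massart, 2013, Chapters 5, 10 and 13). Let a finite set of vectors $u$ have largest norm $\bar u$, and let $N(\rho)$ be the largest size of a $\rho$-separated subset. Put $\Gamma=E\max_u|u^T\epsilon|$.

- Dudley's bound: $\Gamma\le C\{\bar u+\int_0^{2\bar u}(\log N(\rho))^{1/2}\,d\rho\}$.
- Concentration: $P(\max_u|u^T\epsilon|>\Gamma+r)\le e^{-r^2/(2\bar u^2)}$ for $r>0$.
- Isoperimetry: if $B$ is closed and $P(\epsilon\in B)\ge\Phi(c)$, then $P\{d(\epsilon,B)\le r\}\ge\Phi(c+r)$ for $r>0$.

**Lemma 4.** *Assume (S3) and fix a nonempty model $\mathbf k$. Then $X_{\mathbf k}$ has full column rank. The columns $u_j$, $j\in\mathbf k$, of $X_{\mathbf k}(X_{\mathbf k}^TX_{\mathbf k})^{-1}$ have the following properties.*

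(a) $|u_j|^2\le1/\log(1/\delta)<1$.

(b) *Every $\rho$-separated subset of them has at most $\exp(C_1/\rho^2)$ elements, where $C_1=348$.*

(c) *There is an absolute constant $C_2\ge2$ such that the set $B_{\mathbf k}=\{x:\max_j|u_j^Tx|\le C_2L\}$ satisfies $E\,d(\epsilon,B_{\mathbf k})^2\le2\delta$.*

Note that $u_j^Tx$ is the $j$th coefficient in the regression of $x$ on $X_{\mathbf k}$. For the empty model we put $B_{\mathbf k}=\mathbb R^n$.

*Proof.* (a) Let $h$ be supported in $\mathbf k$ with $h_j=1$. Define $\beta\in\Theta_{\mathbf k}(1)$ by $\beta_j=1$ and $\beta_i=1+|h_i|$ for the other $i\in\mathbf k$. Then $\beta-h\in\Theta_{\mathbf k\setminus\{j\}}(1)$, so (S3) gives $|Xh|^2\ge\log(1/\delta)$. This implies full rank. It also implies (a), because the minimum of $|Xh|^2$ over such $h$ is $|u_j|^{-2}$.

(b) If $\rho>2$, then $N(\rho)=1$. Let $\rho\le2$, and consider a $\rho$-separated subset lying within $2\rho$ of one of the vectors, say $u_0$. Divide it into at most $1+2/\rho^2$ classes, within each of which $|u_j|^2$ varies by at most $\rho^2/2$. Let $I$ index one class, and put $\lambda=4/\rho^2$.

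Define $x=X_{\mathbf k}v$, where $v_j=\lambda u_j^T(u_j-u_0)$ for $j\in I$ and $v_i=1+8/\rho$ for $i\in\mathbf k\setminus I$. For $j\in I$, the point $x-\lambda(u_j-u_0)$ lies in the column space of $X_{\mathbf k}$. Its $j$th coefficient is zero, and its coefficients outside $I$ are at least one. For $i\in I\setminus\{j\}$, its $i$th coefficient is
$$\lambda u_i^T(u_i-u_j)=\tfrac\lambda2\big(|u_i-u_j|^2+|u_i|^2-|u_j|^2\big)\ge1 .$$
Therefore $d_{\mathbf k\setminus\{j\}}(x)\le8/\rho$ for every $j\in I$, and (S4) gives $|I|\le2e^{256/\rho^2}$.

The subset thus has at most $2(1+2/\rho^2)e^{256/\rho^2}\le e^{261/\rho^2}$ elements. Balls of radius $2\rho$ around a maximal $2\rho$-separated set cover all the vectors, so $N(\rho)\le N(2\rho)e^{261/\rho^2}$. Iterating proves (b).

(c) First split Dudley's integral at $(1+\log q)^{-1/2}$. Use $N\le q$ below this point and (b) above it. This gives $\Gamma\le C\{1+\log(1+\log q)\}$.

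Next, the Gram matrix of the $u_j$ is $(X_{\mathbf k}^TX_{\mathbf k})^{-1}$, whose eigenvalues are at least $\bar u^2/\kappa$. So the vectors are $\rho_1$-separated with $\rho_1=\bar u\kappa^{-1/2}$, and $N(\rho)=N(\rho_1)$ for $\rho\le\rho_1$. Splitting the integral at $\rho_1$ gives $\Gamma\le C(1+\log\kappa)$.

Together these show that $\Gamma+2\le C_2L$ for an absolute constant $C_2\ge2$. Concentration and (a) give $P(\epsilon\notin B_{\mathbf k})\le\delta$. Isoperimetry then gives $P\{d(\epsilon,B_{\mathbf k})>r\}\le\delta e^{-r^2/2}$, because $1-\Phi(c+r)\le\{1-\Phi(c)\}e^{-r^2/2}$ for $c,r\ge0$. Integrating against $2r\,dr$ proves (c). ∎

A *signed model* is a vector $s\in\{-1,0,1\}^p$ with at most $q$ nonzero entries. Define the closed convex set
$$K_s=\{X\beta:\ \beta\in\Theta(1),\ \operatorname{sign}\beta=s\}.$$
Condition (S3) counts only supports. The next lemma shows that it also controls signs.

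**Lemma 5.** *Assume (S3). There is an absolute constant $C_3\ge1$ such that*
$$\sum_s\exp\{-C_3\,d(x,K_s)^2\}\le1+\delta/4\quad\text{for all }x.$$

*Proof.* Let $v=1/\{8(C_1+3)\}$. We first show that, for each model $\mathbf k$,
$$\sum_{s:\ \operatorname{supp}s=\mathbf k}\exp\{-d(x,K_s)^2/(2v)\}\le2.\tag{S5}$$
This is trivial for the empty model. Otherwise let $z_s$ be the point of $K_s$ nearest to $x$, and let $x^*$ maximize
$$F(x')=\sum_{s:\ \operatorname{supp}s=\mathbf k}\exp\{-|x'-z_s|^2/(2v)\}.$$
Choose $s$ at random with probability proportional to its term in $F(x^*)$, and put $\xi=z_s-x^*$. Then
$$Ee^{\theta^T\xi}=e^{v|\theta|^2/2}\,F(x^*+v\theta)/F(x^*)\le e^{v|\theta|^2/2}.\tag{S6}$$
It suffices to show that one value of $s$ has probability at least $1/2$, since then $F(x)\le F(x^*)\le2$.

Put $c_j=u_j^Tx^*$ and $b_j=u_j^Tz_s=c_j+u_j^T\xi$. Then $|b_j|\ge1$ and $\operatorname{sign}b_j=s_j$. For $l=1,2,\dots$, form the two bins
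$$\{j:\ l-1\le c_j<l\},\qquad\{j:\ -l\le c_j<1-l\}.$$
In each bin, and for each $i\ge0$, choose a maximal subset $\mathcal N_i$ whose vectors $u_j$ are $(2^{-i}/l)$-separated. For $i\ge1$, give each $j\in\mathcal N_i$ a parent $j'\in\mathcal N_{i-1}$ with $|u_j-u_{j'}|\le2^{1-i}/l$. For large $i$, the set $\mathcal N_i$ is the whole bin.

Consider the event that, in every bin,

- $|u_j^T\xi|<l$ for all $j\in\mathcal N_0$, and
- $|(u_j-u_{j'})^T\xi|<1$ for every child $j$ and its parent $j'$.

By (S6) and Lemma 4(a) and (b), this event fails with probability at most
$$4\sum_{l\ge1}\sum_{i\ge0}\exp\{C_14^il^2-4^il^2/(8v)\}=4\sum_{l\ge1}\sum_{i\ge0}e^{-3\cdot4^il^2}<\tfrac12 .$$
On the event, each $j\in\mathcal N_0$ in a bin of the first kind has $b_j>-1$, and hence $b_j\ge1$. In a bin of the second kind, similarly, $b_j\le-1$. A child and its parent satisfy $|b_j-b_{j'}|<2$, so they have the same sign. Thus the bins determine $s$ on this event, which proves (S5).

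Combining (S4) and (S5) gives $\sum_s\exp\{-C'd(x,K_s)^2\}\le5/2$, where $C'=4+1/(2v)$. Distinct sets $K_s$ are at squared distance at least $\log(1/\delta)$. This follows from (S3) if their supports differ, and from Lemma 4(a) if they agree. So all but at most one of them satisfy $d(x,K_s)^2\ge\log(1/\delta)/4$. With $C_3=C'+12$, the sum in the lemma is at most $1+5\delta^3/2\le1+\delta/4$. ∎

## S2 Proofs of Main Results

**Proof of Theorem 1.**

*Lower bound.* Take $\sigma=1$. Suppose that a selector chooses $\mathbf k$ with probability $\varphi_{\mathbf k}(y)$ and has error probability at most $\delta$ on $\Theta(a)$. For $\beta\in\Theta_{\mathbf t}(a)$ and $\beta'\in\Theta_{\mathbf k}(a)$, the Cauchy–Schwarz inequality gives
$$(1-\delta)^2\le(E_{\beta'}\varphi_{\mathbf k})^2\le e^{|X\beta-X\beta'|^2}\,E_\beta\varphi_{\mathbf k}.\tag{S7}$$
Minimize over $\beta'$ and sum over $\mathbf k\ne\mathbf t$. This gives $\Psi(a)\le\delta/(1-\delta)^2\le2\delta$. By scaling, $\Psi(\sqrt2a)\le\Psi(a)^2\le\delta$, so $\Delta(\delta)\le\sqrt2a$.

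*Normalization.* For the upper bound, assume $\Delta=\Delta(\delta)<\infty$. Replace $X$ by $2\Delta X$, $\beta$ by $2\beta/(a\sigma)$, and $y$ by $4\Delta y/(a\sigma)$. Then (S3) holds, $\kappa$ is unchanged, $\beta\in\Theta(2)$, and the noise level is $\omega=4\Delta/a$.

Let $m=\lceil\log_2(C_2L)\rceil$, so that $1\le m\le C\Lambda$. If the constant in the theorem is large enough, then
$$4000\,C_3m^2\omega^2\le1.\tag{S8}$$
Fix a finitely supported prior on $\Theta(2)$. Put $S=\operatorname{sign}\beta$ and $\mu=X\beta$, so that $\mathbf t$ is the support of $S$. The posterior probability of $\mathbf t$ is at least that of $S$. By Lemma 3, it therefore suffices to prove $H(S\mid y)\le\delta$.

*Step 1: several linked centers.* Let $y^i=\mu+\sqrt2\,i\omega\,\epsilon^i$ for $i=1,\dots,m$, with independent standard normal vectors $\epsilon^i$. Their total precision, $\sum_i(2i^2\omega^2)^{-1}$, is less than $\omega^{-2}$. By sufficiency of their weighted mean, they can be generated from $y$ by a randomization that does not depend on $\beta$.

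Put $\alpha_i=(2i-1)^2/(16m^2)<1/4$. Apply Lemma 1 to $Y=(y^1,\dots,y^m)$, with $A$ block diagonal and $i$th block $\alpha_iI/(2i^2\omega^2)$. Write $W=(W^1,\dots,W^m)$, $e=(e^1,\dots,e^m)$ and $H=H(S\mid W)$. Since $W$ is generated from $y$, we have $H(S\mid y)\le H$. Each block of $A$ is at least $I/(32m^2\omega^2)$, so Lemma 1(a) gives
$$\sum_i\|e^i\|^2\le64m^2\omega^2H.\tag{S9}$$

On square-integrable functions of $(W,S)$, define
$$Mf=E\{f(W',S)\mid W,S\},\qquad U=I-M.$$
The operator $M$ averages with $S$ held fixed. It is a contraction for $\|\cdot\|$, because $(W',S)$ and $(W,S)$ have the same law.

Let $z=E(\mu\mid W,S)$ and $\eta^i=E(y^i-\mu\mid W,S)$. By convexity, $z\in2K_S$. Lemma 1(b), averaged over $\beta$ given $(W,S)$, and the definition of $e$ give
$$\eta^i=\alpha_iUW^i,\qquad W^i+e^i=z+\eta^i.$$

For a power series $F$ in $M$, let $[F]$ be the sum of the absolute values of its coefficients. This quantity is submultiplicative and bounds the operator norm. Since $[U]=2$, the inverse $R_i=(I-\alpha_iU)^{-1}$ exists, with $[R_i]\le2$ and $[\alpha_iUR_i]\le4\alpha_i$. Hence
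$$W^i=R_i(z-e^i).\tag{S10}$$

*Step 2: extrapolation.* We combine the $W^i$ by Richardson extrapolation to $\alpha=0$. Partial fractions give
$$\sum_{i=1}^m\frac{c_i}{1-\alpha_iu}=1-\prod_{i=1}^m\frac{-\alpha_iu}{1-\alpha_iu},\qquad c_i=\prod_{j\ne i}\frac{\alpha_j}{\alpha_j-\alpha_i}.\tag{S11}$$
After clearing denominators this is a polynomial identity, so it holds with $U$ in place of $u$.

We have $c_i^{-1}=\prod_{j\le m,\,j\ne i}\{1-(2i-1)^2/(2j-1)^2\}$. Including the factors with $j>m$ decreases the absolute value. By Euler's product for the cosine, the resulting infinite product has absolute value $\pi(2i-1)/4$. Therefore $|c_i|\le4/\{\pi(2i-1)\}$ and $\sum_ic_i^2\le2$.

Define
$$\widehat W=\sum_ic_iW^i,\qquad F_0=\prod_{i<m}(-\alpha_iUR_i),\qquad F=-F_0\,\alpha_mUR_m .$$
The point $\widehat W$ is a function of $W$ alone. The arithmetic–geometric mean inequality gives
$$[F_0]\le\prod_{i<m}\Big(\frac{2i-1}{2m}\Big)^2\le4^{1-m},$$
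and so $[F]\le1$. By (S10) and (S11),
$$\widehat W=z-Fz-\sum_ic_iR_ie^i .$$
Equation (S10) also gives $\alpha_mUR_mz=\eta^m+\alpha_mUR_me^m$, and hence $Fz=-F_0\eta^m+Fe^m$.

Let $P_{\mathbf t}$ be the orthogonal projection onto the column space of $X_{\mathbf t}$. Since $M$ holds $S$ fixed, $Fz=P_{\mathbf t}Fz$. Consequently
$$\widehat W=z+P_{\mathbf t}F_0\eta^m-P_{\mathbf t}Fe^m-\sum_ic_iR_ie^i.\tag{S12}$$

*Step 3: the nonlocal constraint.* Write $E(\epsilon^m\mid W,S)=g+r$, where $g$ is the nearest point of $B_{\mathbf t}$. Jensen's inequality and Lemma 4(c) give $\|r\|^2\le2\delta$. Also $\eta^m=\sqrt2\,m\omega(g+r)$.

The set $B_{\mathbf t}$ is closed, convex and symmetric, so $F_0g\in[F_0]B_{\mathbf t}$. Every coefficient of $\sqrt2\,m\omega P_{\mathbf t}F_0g$ is therefore at most
$$\sqrt2\,m\omega\,4^{1-m}C_2L\le4\sqrt2\,m2^{-m}\omega\le1$$
in absolute value. Since $z\in2K_S$, it follows that $z+\sqrt2\,m\omega P_{\mathbf t}F_0g\in K_S$.

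We bound the remaining terms of (S12) by (S9) and the Cauchy–Schwarz inequality:
$$\|d(\widehat W,K_S)\|\le2m\omega\delta^{1/2}+\|e^m\|+2\sum_i|c_i|\,\|e^i\|\le2m\omega\delta^{1/2}+31m\omega H^{1/2}.$$

*Step 4: the entropy bound.* Lemma 5, (S2) and (S8) now give
$$H\le C_3m^2\omega^2(8\delta+1922H)+\delta/4\le H/2+\delta/2 .$$
Since $H$ is finite, $H(S\mid y)\le H\le\delta$. ∎

**Proof of Corollary 2.** Let $\delta_n$ be the larger of $1/n$ and the maximal error probability of the $n$th selector. Then $\delta_n\to0$, and the lower bound of Theorem 1 gives $\Delta(\delta_n)\le\sqrt2a_n$ for large $n$. Apply (2) and Markov's inequality. ∎

**Proof of Theorem 3.** Normalize as in the proof of Theorem 1, with $\sigma_0$ in place of $\sigma$. Then (S3) holds, $\beta\in\Theta(2)$, and the noise level $\sigma$ is at most $\omega=4\Delta/a$. If the constant in the theorem is large enough, then
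$$C_2L\omega\le1,\qquad 144\,C_3\omega^2\le1 .$$
Fix a finitely supported prior on $(\beta,\sigma)$. Apply Lemma 2 with $S=\operatorname{sign}\beta$ and with $V_S$ the column space of $X_{\mathbf t}$.

We have $W+e=z+\eta$, where $z=E(X\beta\mid W,S)\in2K_S$ and $\eta=E(\sigma\epsilon\mid W,S)$. Since $\sigma B_{\mathbf t}\subset\omega B_{\mathbf t}$, Jensen's inequality and Lemma 4(c) give $\|d(\eta,\omega B_{\mathbf t})\|^2\le2\omega^2\delta$. Moreover, $z+P_{\mathbf t}g\in K_S$ for every $g\in\omega B_{\mathbf t}$. Hence
$$\|d(W,K_S)\|\le\|d(W,V_S)\|+\|e\|+\|d(\eta,\omega B_{\mathbf t})\|\le6\omega H^{1/2}+\omega(2\delta)^{1/2}.$$
By Lemma 5 and (S2),
$$H\le C_3\omega^2(72H+4\delta)+\delta/4\le H/2+\delta/2 .$$
Thus $H(S\mid y)\le H\le\delta$, and Lemma 3 completes the proof. ∎

**Proof of Proposition 4.** Let $\mathbf 1\in\mathbb R^q$ be the vector of ones, $w_\pm=(\mathbf 1,\pm\mathbf 1)/\sqrt{2q}$, and $\rho=1-q^{-2}$. Choose $X$ with
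$$X^TX=I+\rho\,(w_+w_+^T-w_-w_-^T)=\begin{pmatrix}I&\rho\mathbf 1\mathbf 1^T/q\\ \rho\mathbf 1\mathbf 1^T/q&I\end{pmatrix}.$$
The restriction of $w_\pm$ to any model has squared length at most $1/2$. So the eigenvalues of $X_{\mathbf k}^TX_{\mathbf k}$ lie in $[1/2,3/2]$, and $\kappa\le3$. Also, for every $h$,
$$|Xh|^2\ge\max\{d(h,\mathbb Rw_-)^2,\ q^{-2}|h|^2\}.$$

Let $h$ be the difference of vectors in $\Theta_{\mathbf t}(a)$ and $\Theta_{\mathbf k}(a)$, where $\mathbf k\ne\mathbf t$. If $\mathbf k$ is not the complement of $\mathbf t$, then $h$ has a zero entry and an entry of absolute value at least $a$. In that case $d(h,\mathbb Rw_-)^2\ge a^2/2$. If $\mathbf k$ is the complement, then $|h|^2\ge2qa^2$. Therefore
$$\Psi(a)\le4^qe^{-a^2/2}+e^{-2a^2/q},$$
which is less than $1/10$ when $a^2=8q$.

Now let $\mathbf t=\{1,\dots,q\}$, let $\mathbf k$ be its complement, and let $\beta_{\mathbf t}=(q^{3/4}/2)\mathbf 1$. The unit vectors $f=X_{\mathbf t}\mathbf 1/\sqrt q$ and $f'=X_{\mathbf k}\mathbf 1/\sqrt q$ have inner product $\rho$, and $X\beta=(q^{5/4}/2)f$. The spaces $X_{\mathbf t}\mathbf 1^\perp$ and $X_{\mathbf k}\mathbf 1^\perp$ are orthogonal to each other and to $f$ and $f'$. Hence
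$$\mathrm{RSS}_{\mathbf k}-\mathrm{RSS}_{\mathbf t}=\{(f-f')^Ty\}\{(f+f')^Ty\}+Q-Q',$$
where $Q$ and $Q'$ are independent $\chi^2_{q-1}$ variables.

The two factors in braces are $q^{-3/4}/2+O_P(q^{-1})$ and $q^{5/4}\{1+o_P(1)\}$. So $(\mathrm{RSS}_{\mathbf k}-\mathrm{RSS}_{\mathbf t})/(2\sqrt q)$ converges in distribution to $N(1/4,1)$. Finally, among models of equal size, the marginal likelihood under the $g$-prior is a decreasing function of the residual sum of squares. ∎

**Proof of Theorem 5.** (a) By (S1),
$$\sum_j\exp\{-d(x,V_j)^2/(36\sigma_0^2)\}\le1+\delta\quad\text{for all }x.$$
Fix a finitely supported prior on triples $(S,\mu,\sigma)$ with $\mu\in V_S$ and $0<\sigma\le\sigma_0$. Lemma 2 with $\omega=\sigma_0$, together with (S2), gives $H\le(16/36)H+\delta$. So $H(S\mid y)\le H\le2\delta$, and Lemma 3 supplies the test.

(b) Apply (S7) to the standardized means $\mu/\sigma_0$ and $\mu'/\sigma_0$, where $\mu\in V_i$ and $\mu'\in V_j$. Minimizing over $\mu'$ and summing over $j\ne i$ gives $\Psi_V(\sigma_0)\le\delta/(1-\delta)^2\le2\delta$. ∎
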